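\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Ob}{\overline\Omega}

\begin{document}
\title{\textbf{Some Necessary and Sufficient Conditions for Carleman Weights without Critical Points}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual Carleman weight for a wave equation with variable coefficients is strictly convex for the associated metric and has no critical point. We determine when such a weight exists in three settings. On a strictly convex planar domain with $C^1$ coefficients, it exists if and only if there is no closed geodesic and some boundary point is not the base of a geodesic loop. It follows that, for $C^2$ coefficients on a simply connected planar domain, total positive curvature at most $\pi$ is sufficient, and $\pi$ is sharp. For smooth radial isotropic coefficients on a ball we give an explicit criterion, which is the same in all dimensions $n\ge3$ and strictly stronger than in the plane. For a complete metric of positive sectional curvature on $\R^n$, the weight exists on all bounded domains if and only if every geodesic sphere about a fixed point has diameter at least $\sqrt2$ times its radius.
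\end{abstract}

\section{Introduction and the Main Results}

Let $\Omega\subset\R^n$, $n\ge2$, be a bounded domain of class $C^2$, and let $A=(a^{ij})\in C^1(\Ob)$ be symmetric and positive definite. We are concerned with the equation
\begin{equation}\label{wave}
y_{tt}-\sum_{i,j=1}^n(a^{ij}y_{x_i})_{x_j}=0\ \text{ in }(0,T)\times\Omega,\qquad y=0\ \text{ on }(0,T)\times\partial\Omega .
\end{equation}
The Carleman approach to its controllability in \cite{FYZ} rests on the following hypothesis.

\begin{condition}\label{con}
For some $d\in C^2(\Ob)$ and $\mu_0>0$,
\begin{equation}\label{con1}
\sum_{i,j,k,l}\Big[2a^{il}(a^{kj}d_{x_k})_{x_l}-a^{ij}_{x_l}a^{kl}d_{x_k}\Big]\xi_i\xi_j\ge\mu_0\sum_{i,j}a^{ij}\xi_i\xi_j\quad\text{on }\Ob\times\R^n,
\end{equation}
and
\begin{equation}\label{con2}
\nabla d\ne0\quad\text{on }\Ob .
\end{equation}
\end{condition}

\begin{remark}
Let $g=A^{-1}$, and let $\nabla^2$ be the Hessian of this metric. The left side of \eqref{con1} is $2\nabla^2d(A\xi,A\xi)$. So \eqref{con1} says that $\nabla^2d$ is positive definite, and we call such a function \emph{strictly convex}. We call $\Omega$ strictly convex if $\partial\Omega$ has positive definite second fundamental form for $g$. A \emph{geodesic} is a nonconstant $C^2$ solution of the geodesic equation; for $C^1$ coefficients it need not be determined by its initial data. A \emph{geodesic loop at $p$} is a geodesic segment in $\Ob$ with both ends at $p$. It may have a corner there.
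\end{remark}

Liu \cite{Liu} proved that Condition \ref{con} holds if $A=\operatorname{diag}(a^1,\dots,a^n)$ and, for one index $j$, the derivatives $a^i_{x_j}$ with $i\ne j$ have a common strict sign. The medium used there to illustrate failure is the following.

\begin{example}\label{ex1}
Let $A=(1+|x|^2)I$ on the ball $|x|<R$. The function $d=\log(1+|x|^2)$ satisfies $\nabla^2d=2g/(1+|x|^2)$. Hence \eqref{con1} is solvable for every $R$, contrary to what \cite[Example 1.1]{Liu} states for $n=2$, $R=\sqrt2$. However, this $d$ has a critical point. We show in Section 3 that Condition \ref{con} holds exactly when $R$ is less than a finite number $R_*>\sqrt3$. On larger balls every solution of \eqref{con1} has a critical point.
\end{example}

Thus \eqref{con2} is a geometric restriction in its own right, and we ask what it means: \emph{when can the critical point of a convex weight be moved out of the domain?} We begin with the plane.

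\begin{theorem}\label{th1}
Let $n=2$, let $A\in C^1(\Ob)$, and let $\Omega$ be strictly convex. For $p\in\Ob$ the following are equivalent:
\begin{itemize}
\item[\rm(i)] some strictly convex function on $\Ob$ attains its minimum at $p$;
\item[\rm(ii)] $\Ob$ contains no closed geodesic and no geodesic loop at $p$.
\end{itemize}
Condition \ref{con} holds if and only if {\rm(ii)} holds for some $p\in\partial\Omega$.
\end{theorem}

This also describes the planar media that Liu's result reaches after a change of variables.

\begin{corollary}\label{cor1}
In Theorem \ref{th1}, let $A$ and $\partial\Omega$ be smooth. Then {\rm(ii)} holds for some $p\in\partial\Omega$ if and only if there are global coordinates $(y_1,y_2)$ on $\Ob$ in which $g^{-1}=\operatorname{diag}(a^1,a^2)$ with $a^2_{y_1}<0$.
\end{corollary}

The next result needs neither a convex boundary nor a sign for the Gauss curvature $K$.

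\begin{theorem}\label{th2}
Let $n=2$, let $A\in C^2(\Ob)$, and let $\Omega$ be simply connected. If
\[
\int_\Omega K^+\,dV_g\le\pi,
\]
then Condition \ref{con} holds. The constant $\pi$ cannot be increased. For $A=aI$ the hypothesis reads $\int_\Omega(\Delta\log a)^+dx\le2\pi$.
\end{theorem}

In higher dimensions a second obstruction appears, and for radial media it can be computed exactly. Let $A=a(|x|)I$ be smooth on the closure of $\Omega=\{|x|<R\}$, and put $f(r)=r/\sqrt{a(r)}$. It is classical that \eqref{con1} is solvable if and only if the Herglotz condition $f'>0$ holds on $[0,R]$. Indeed, a zero of $f'$ gives a closed geodesic, and otherwise the squared $g$-distance from the centre is strictly convex. For $0<r\le R$ and $0<L\le f(r)$ put
\begin{equation}\label{Theta}
\Theta(r,L)=\int_r^R\frac{L\,ds}{s\sqrt{f(s)^2-L^2}}+\arctan\frac{f(r)\sqrt{f(r)^2-L^2}}{L\,rf'(r)} .
\end{equation}

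\begin{theorem}\label{th3}
In this radial setting, assume $f'>0$ on $[0,R]$.
\begin{itemize}
\item[\rm(i)] For $n=2$, Condition \ref{con} holds if and only if $\Theta(r,f(r))<\pi$ for all $r$.
\item[\rm(ii)] For $n\ge3$, Condition \ref{con} holds if and only if $\Theta(r,L)<\pi$ for all $r$ and $L$.
\end{itemize}
There is a smooth $a$ that meets the criterion in {\rm(i)} but not the one in {\rm(ii)}.
\end{theorem}

\begin{corollary}\label{cor2}
For smooth $A=a(|x|)I$ on a closed ball centred at $0$, in any dimension $n\ge2$, the inequality $ra'\le a$ implies Condition \ref{con}. For no $\varepsilon>0$ does $ra'\le(1+\varepsilon)a$ imply it.
\end{corollary}

For comparison, the Herglotz condition is $ra'<2a$. Our last theorem assumes no symmetry.

\begin{theorem}\label{th4}
Let $A$ be smooth on $\R^n$, and let $g$ be complete with positive sectional curvature. Fix $o\in\R^n$, and let $D(r)$ be the $g$-diameter of the set of points at $g$-distance $r$ from $o$. Then Condition \ref{con} holds on every bounded domain if and only if
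\[
D(r)\ge\sqrt2\,r\quad\text{for all }r>0 .
\]
If $D(r)<\sqrt2\,r$ for one $r$, then every strictly convex function on the closed $g$-ball with centre $o$ and radius $r+2r^3/(2r^2-D(r)^2)$ has a critical point.
\end{theorem}

Earlier work, and the ideas borrowed from it, are discussed in Section 3.

\section{Proofs of the Main Theorems}

We extend $g$ to $\R^n$ without loss of regularity. The symbols $|\cdot|$ and $x\cdot y$ are Euclidean, while $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\nabla$ refer to $g$. We use the following standard fact. If, on a compact set,
\begin{equation}\label{level}
\nabla^2u(X,X)>0\quad\text{whenever }X\ne0\text{ and }Xu=0,
\end{equation}
then $e^{\lambda u}$ is strictly convex there for large $\lambda$. In particular, a strictly convex domain is of the form $\{\rho<0\}$, where $\rho\in C^2$ is strictly convex and has no critical point near $\partial\Omega$.

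\subsection{Two lemmas}

Let $E\subset\Ob$ be compact. We call $x\in E$ a \emph{peak} of $E$ if some $C^2$ function $u$ satisfies \eqref{level} at $x$ and $u|_E$ has a local maximum at $x$. Replacing $u(y)$ by $e^{\lambda u(y)}-|y-x|^4$, we may take $u$ strictly convex near $x$ and the maximum strict. For example, $x$ is a peak if, for some vector $\nu$ and some $c>0$,
\begin{equation}\label{corner}
(y-x)\cdot\nu\le-c|y-x|\quad\text{for }y\in E\text{ near }x .
\end{equation}
To see this, take $u=(y-x)\cdot\nu+M|y-x|^2$ with $M$ large. We say that $E$ is \emph{anchored at $p$} if it has no peak other than $p$.

\begin{lemma}\label{dual}
Let $p\in\Ob$. If no strictly convex function on $\Ob$ has a critical point at $p$, then some compact set $E\subset\Ob$ with $E\not\subset\{p\}$ is anchored at $p$.
\end{lemma}

\begin{proof}
Let $S$ be the unit sphere bundle over $\Ob$. The functions $X\mapsto\nabla^2u(X,X)$, where $u\in C^2(\Ob)$ and $\nabla u(p)=0$, form a subspace of $C(S)$ that misses the open cone of positive functions. By the Hahn--Banach theorem, a probability measure $\mu$ on $S$ annihilates this subspace. Let $E$ be the projection of its support to $\Ob$. Testing with $|y-p|^2$ shows that $E\not\subset\{p\}$.

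Suppose that $x\ne p$ is a peak of $E$. Choose a ball $U$ about $x$ with $p\notin\overline U$, and a strictly convex $u$ on $\overline U$ with $u<u(x)$ on $E\cap\partial U$. Fix $c<u(x)$ such that $u<c$ on $E\cap\partial U$. Let $\chi\in C_c^\infty(U)$ equal $1$ near the compact set $E\cap U\cap\{u\ge c\}$. The function $\chi\,(u-c)_+^3$ vanishes near $p$. Its Hessian is nonnegative on $E$ and positive definite near $x$. So its Hessian has positive $\mu$-integral, a contradiction.
\end{proof}

\begin{lemma}\label{join}
Let $\Omega$ be strictly convex.
\begin{itemize}
\item[\rm(a)] Any distinct $x,y\in\Ob$ are joined by a geodesic $\gamma:[0,1]\to\Ob$ with
\begin{equation}\label{chord}
|\dot\gamma(t)-(y-x)|\le C|y-x|^2,
\end{equation}
where $C$ is independent of $x,y,t$. In particular, a critical point of a strictly convex function is its unique minimum point.
\item[\rm(b)] If a strictly convex $d$ has a critical point $p\in\partial\Omega$, then Condition \ref{con} holds.
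\end{itemize}
\end{lemma}

\begin{proof}
(a) Shortest paths of a $C^1$ metric are geodesics (see \cite{SS}). A shortest path in $\R^n$ between two close points of $\Ob$ stays in $\Ob$, because $\rho$ is convex near $\partial\Omega$. Hence a shortest path from $x$ to $y$ within $\Ob$ is a geodesic. Its length is $O(|y-x|)$, so the geodesic equation gives $\ddot\gamma=O(|y-x|^2)$. This proves \eqref{chord}.

(b) For small $\varepsilon>0$ the function $d-\varepsilon\rho$ is strictly convex, and its gradient at $p$ is a nonzero inward normal. Along a geodesic from $p$ to any other point $q\in\Ob$, its derivative is nonnegative at $p$ and therefore positive at $q$.
\end{proof}

\subsection{The planar case}

\begin{proof}[Proof of Theorem \ref{th1}]
A strictly convex function is strictly convex along each geodesic, so (i) implies (ii). A function satisfying Condition \ref{con} attains its minimum on $\partial\Omega$. By Lemma \ref{join}, it remains to prove that (ii) yields a strictly convex function with a critical point at $p$. We assume that there is none, and find a closed geodesic or a geodesic loop at $p$.

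\medskip\noindent\emph{Step 1. The largest anchored set.}
Let $E$ be the closure of the union of all compact subsets of $\Ob$ anchored at $p$. By Lemma \ref{dual}, $E\not\subset\{p\}$.

The set $E$ is itself anchored at $p$. Otherwise take $x,U,u,c$ as in the proof of Lemma \ref{dual}. Some anchored set $E'$ has a point of $U$ where $u>c$. The maximum of $u$ on $E'\cap\overline U$ is then attained in $U$, and gives a peak of $E'$ other than $p$.

An interior point of a geodesic is never a peak of a set containing that geodesic. So adding to $E$ a geodesic segment in $\Ob$ with ends in $E$ gives an anchored set. By maximality, \emph{$E$ contains every such segment}. Finally, the function $\rho$ shows that $E\setminus\{p\}\subset\Omega$.

Call a Euclidean unit vector $\nu$ a normal at $x\in E$ if $(y-x)\cdot\nu\le o(|y-x|)$ as $y\to x$ in $E$. The geodesic of Lemma \ref{join} from $x$ to any $y\in E$ lies in $E$, so $\dot\gamma(0)\cdot\nu\le0$. By \eqref{chord},
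\begin{equation}\label{reach}
(y-x)\cdot\nu\le C|y-x|^2\quad\text{for all }y\in E .
\end{equation}
Hence the set $\mathcal N$ of pairs $(x,\nu)$, with $x\in E\setminus\{p\}$ and $\nu$ a normal at $x$, is closed in $(\Ob\setminus\{p\})\times S^1$. It is nonempty: take $q\in E\setminus\{p\}$ and maximize $y\cdot(q-p)$ over $E$.

\medskip\noindent\emph{Step 2. Locally, $E$ lies below a Lipschitz graph.}
Fix a point of $\mathcal N$, and choose Cartesian coordinates $(s,z)$ in which it is $(0,e_2)$. Both $e_1$ and $-e_1$ are limits of $y/|y|$ as $y\to0$ in $E$. For if $\pm e_1$ were not, then \eqref{corner} would hold with $\nu=e_2\pm\eta e_1$ and $\eta>0$ small, and $0$ would be a peak. By \eqref{chord}, $E$ therefore contains geodesics from $0$ to the right and to the left which are graphs of slope at most $1/4$ in absolute value. For small $\delta>0$ we can thus define
\[
h(s)=\max\{z:\ (s,z)\in E,\ |z|\le\delta\},\qquad|s|\le\delta .
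\]
These two geodesics and \eqref{reach} give $|h(s)|\le|s|/4$. We take $\delta$ so small that $[-\delta,\delta]^2\subset\Omega\setminus\{p\}$.

Let $s\in J=(-\delta/2,\delta/2)$. The segments from $(s,h(s))$ to $(\pm\delta,h(\pm\delta))$ have slope at most $3/4$ in absolute value. For small $\delta$, the corresponding geodesics are $1$-Lipschitz graphs in $E\cap[-\delta,\delta]^2$. So $h(s')\ge h(s)-|s'-s|$ for all $s'$, and $h$ is $1$-Lipschitz on $J$.

\medskip\noindent\emph{Step 3. The graph is a geodesic.}
Geodesics that are graphs are the solutions of an equation $z''=F(s,z,z')$ with $F$ continuous. Let $C_1$ bound $|F|$ for $|s|,|z|\le\delta$ and $|z'|\le2$. We have two facts on $J$.
\begin{itemize}
\item[(A)] For $s_1<s_2$ there is a geodesic graph $k\le h$ on $[s_1,s_2]$, with $|k'|\le2$, that agrees with $h$ at both ends. This follows from Step 1 and \eqref{chord}.
\item[(B)] If $\varphi\in C^2$ touches $h$ from above at $s_0$, then $\varphi''\ge F(s,\varphi,\varphi')$ at $s_0$. Indeed, $u=z-\varphi(s)$ satisfies $\nabla^2u(X,X)=F-\varphi''$ for $X=(1,\varphi')$, and $(s_0,h(s_0))$ is not a peak.
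\end{itemize}
By (A), $h-C_1s^2/2$ is concave. In (B) we necessarily have $|\varphi'(s_0)|\le1$, so no parabola with second derivative less than $-C_1$ touches $h$ from above. Hence $h+C_1s^2/2$ is convex, and $h\in C^{1,1}(J)$.

Let $h''(s)$ exist. Then (B) gives $h''(s)\ge F(s,h(s),h'(s))$. For the reverse inequality, apply (A) on $[s-t,s+t]$ and let $t\to0$. By Rolle's theorem $k'=h'(s)+O(t)$ on this interval, so
\[
h(s+t)+h(s-t)-2h(s)\le k(s+t)+k(s-t)-2k(s)=t^2\big[F(s,h(s),h'(s))+o(1)\big].
\]
Thus $h''=F(s,h,h')$ almost everywhere. It follows that $h\in C^2$ and that its graph is a geodesic.

\medskip\noindent\emph{Step 4. Conclusion.}
The points of this graph, with their upward normals, belong to $\mathcal N$. Conversely, let $((s,z),\nu)\in\mathcal N$ be close to $(0,e_2)$. Then \eqref{reach} with $y=(s,h(s))$ forces $z=h(s)$, and $\nu$ must be the upward normal. So $\mathcal N$ is a one-dimensional manifold, and each of its components projects to a geodesic $\gamma$, which we parametrize by arc length.

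A compact component gives a closed geodesic. A noncompact one is parametrized by an interval $(t_-,t_+)$. Since it is closed in $(\Ob\setminus\{p\})\times S^1$, we have $\gamma(t)\to p$ as $t\to t_\pm$. The function $|x-p|^2$ is strictly convex near $p$, so $t_\pm$ are finite. As $\ddot\gamma$ is bounded, $\gamma$ extends to a geodesic loop at $p$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
If $g^{-1}=\operatorname{diag}(a^1,a^2)$ in coordinates $(y_1,y_2)$, then
\begin{equation}\label{diag}
\nabla^2y_1(\partial_{y_2},\partial_{y_2})=-\frac{a^1a^2_{y_1}}{2(a^2)^2}.
\end{equation}
So $a^2_{y_1}<0$ gives Condition \ref{con} with $d=e^{\lambda y_1}$, as in \cite{Liu}.

Conversely, let $d$ satisfy Condition \ref{con}. By approximation, we may assume that $d$ is smooth and strictly convex on a slightly larger strictly convex set $\{\rho\le\delta\}$. Let $\chi$ be smooth and convex, zero on $(-\infty,0]$ and positive elsewhere. Fix $c>\max_{\Ob}d$. For large $M$, the strictly convex function $\tilde d=d+M\chi(\rho)$ exceeds $c$ on $\{\rho=\delta\}$. It has exactly one critical point $q$, and $q\notin\Ob$. Its gradient lines identify $\{\tilde d\le c\}\setminus\{q\}$ with $(\tilde d(q),c]\times S^1$. The set $\Ob$ is contractible \cite[Lemma 2.1]{PSUZ}, so the angular variable lifts to a real function $y_2$ on it. With $y_1=d$ we obtain global orthogonal coordinates, and \eqref{diag} gives $a^2_{y_1}<0$.
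\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Let $\rho$ be any $C^2$ defining function of $\Omega$. Choose $\delta>0$ so small that $\Omega'=\{\rho<\delta\}$ is simply connected and that $\Delta_g\rho^2=2\|\nabla\rho\|^2+2\rho\Delta_g\rho$ is positive on $\{0\le\rho\le\delta\}$. Put
\[
\tilde g=e^{2\Lambda\rho_+^2}g .
\]
This metric is $C^{1,1}$ and equals $g$ on $\Ob$. On $\Omega'\setminus\Ob$ its curvature form is $(K-\Lambda\Delta_g\rho^2)\,dV_g$. The geodesic curvature of $\partial\Omega'$ changes from $\kappa$ to $e^{-\Lambda\delta^2}(\kappa+2\Lambda\delta\|\nabla\rho\|)$. So for large $\Lambda$ the domain $\Omega'$ is strictly convex for $\tilde g$, and its total positive curvature is still at most $\pi$.

Any closed geodesic or geodesic loop of $\tilde g$ contains a simple loop, which bounds a disc in $\overline{\Omega'}$. Geodesics of a $C^{1,1}$ metric are determined by their initial data, so the interior angle $\alpha$ at the vertex lies in $(0,2\pi)$. The Gauss--Bonnet formula applies because the connection form is Lipschitz. It shows that the disc has total curvature $\pi+\alpha>\pi$, which is impossible. Theorem \ref{th1} now gives a weight on $\overline{\Omega'}$, and we restrict it to $\Ob$.

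For $A=aI$ we have $K\,dV_g=\frac12\Delta\log a\,dx$. Sharpness is shown in Example \ref{ex3}.
\end{proof}

\subsection{The radial case}

\begin{proof}[Proof of Theorem \ref{th3}]
We use $\tau=f(r)\in[0,\tau_0]$ as the radial variable. Then
\[
g=m(\tau)^2d\tau^2+\tau^2g_{S^{n-1}},\qquad m=\frac{f}{rf'},\qquad m(0)=1,
\]
and the spheres $\tau=\text{const}$ are strictly convex. Fix $p\in\partial\Omega$, and let $\vartheta\in[0,\pi]$ be the angle between $x$ and $p$.

A nonradial geodesic from $p$ lies in a plane through the centre. Let $\beta$ be its angle with the spheres, counted positive while $\tau$ decreases. By Clairaut's law, $L=\tau\cos\beta$ is constant. While $\beta\ge0$, the polar angle travelled from $p$ is
\begin{equation}\label{theta}
\theta=\int_\tau^{\tau_0}\frac{m(s)L\,ds}{s\sqrt{s^2-L^2}}=\int_\beta^{\arccos(L/\tau_0)}m\Big(\frac L{\cos\sigma}\Big)d\sigma .
\end{equation}
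The last expression remains valid for $\beta<0$. In these variables, \eqref{Theta} becomes
\[
\Theta=\theta+\psi,\qquad\psi=\arctan(m(\tau)\tan\beta),\qquad0\le\beta<\pi/2 .
\]

\medskip\noindent\emph{Proof of {\rm(i)}.}
Let $\theta_L$ be the value of $\theta$ at the turning point $\tau=L$, where $\psi=0$. The geodesic returns to $\partial\Omega$ after the angle $2\theta_L$. The function $\theta_L$ is continuous and tends to $0$ as $L\to\tau_0$. Hence there is a loop at $p$ if and only if $\theta_L\ge\pi$ for some $L$. There are no closed geodesics, so Theorem \ref{th1} gives (i).

\medskip
Now let $n\ge3$ and put $w=\tau\sin\vartheta$. Off the axis through $p$, the metric is the warped product $g_0+w^2g_{S^{n-2}}$ over a half-disc with metric $g_0=m^2d\tau^2+\tau^2d\vartheta^2$. The Hessian of a function $u(\tau,\vartheta)$ is block diagonal. One block is its $g_0$-Hessian. On vectors $Y$ tangent to the factor $S^{n-2}$,
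\begin{equation}\label{warp}
\nabla^2u(Y,Y)=w^{-1}\langle\nabla u,\nabla w\rangle\|Y\|^2 .
\end{equation}
In the orthonormal polar frame of $g_0$, we have $\nabla w=(m^{-1}\sin\vartheta,\cos\vartheta)$. Our geodesic has tangent $T=(-\sin\beta,\cos\beta)$ and normal $N=(\cos\beta,\sin\beta)$. Therefore
\begin{equation}\label{key}
\langle N,\nabla w\rangle=\big(m^{-2}\cos^2\beta+\sin^2\beta\big)^{1/2}\sin(\vartheta+\psi).
\end{equation}

\medskip\noindent\emph{Necessity in {\rm(ii)}.}
Let $d$ satisfy Condition \ref{con}, and take for $p$ its minimum point. Averaging over the orthogonal maps that fix $p$, we obtain a strictly convex $u(\tau,\vartheta)$ with minimum at $p$.

Suppose that $\Theta\ge\pi$ somewhere. Since $\Theta<\pi/2$ at $\tau=\tau_0$, some geodesic from $p$ reaches a point with $\beta\ge0$ and $\Theta=\pi$. If $\beta=0$ there, the geodesic continues to a loop at $p$, which is impossible. Otherwise $\vartheta=\pi-\psi\in(\pi/2,\pi)$. Then $\langle N,\nabla w\rangle=0$ by \eqref{key}, and $\langle T,\nabla w\rangle<0$. So $\nabla w$ is a negative multiple of $T$. But $Tu>0$, because the geodesic starts at the minimum of $u$. Hence \eqref{warp} is negative, a contradiction.

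\medskip\noindent\emph{Sufficiency in {\rm(ii)}.}
Assume that $\Theta<\pi$. We build a barrier from the geodesics leaving a point just outside the ball.

First, $\Theta\to\pi/2$ uniformly as $L\to0$. Indeed, dominated convergence in \eqref{theta} gives $\theta=\pi/2-\beta+o(1)$. Also $\psi=\beta+o(1)$, because along a subsequence either $\tau\to0$ or $\beta\to\pi/2$. It follows that $\sup\Theta<\pi$. Extend $m$ smoothly, and let $\theta_1(\tau,\beta)$ be the last integral in \eqref{theta} with $\tau_0$ replaced by some $\tau_1>\tau_0$. Since $0\le\theta_1-\theta\le(\max m)\arccos(\tau_0/\tau_1)$, we can fix $\tau_1$ so that
\begin{equation}\label{margin}
\theta_1+\psi<\pi\qquad(0<\tau\le\tau_0,\ \ 0\le\beta<\pi/2).
\end{equation}

The function $\theta_1$ is smooth for $|\beta|<\pi/2$, and tends to $0$ as $\beta\to\pi/2$. Moreover $\partial_\beta\theta_1<0$ for $\beta\ge0$. For $\beta>0$ this holds because the first integrand in \eqref{theta} increases with $L$. At $\beta=0$, the second form gives $\partial_\beta\theta_1=-m(\tau)$. So on the region
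\[
G=\{0<\tau\le\tau_0,\ \ 0<\vartheta\le\theta_1(\tau,0)\}
\]
the equation $\vartheta=\theta_1(\tau,\beta)$ has a unique solution $\beta\ge0$, which extends smoothly to a neighbourhood of $G$. Put $\ell=\tau\cos\beta$ there.

The level curves of $\ell$ in the half-disc are geodesics, so $\nabla^2\ell(T,T)=0$. On $G$, $\nabla\ell$ is a positive multiple of $N$: we have $\ell_\vartheta>0$ if $\beta>0$, and $\nabla\ell=\nabla\tau$ if $\beta=0$. By \eqref{warp}, \eqref{key} and \eqref{margin},
\begin{equation}\label{weak}
\nabla^2\ell(X,X)\ge0\quad\text{on }G\text{ whenever }X\ell=0 .
\end{equation}
Define $V=\ell$ on $G$, $V=0$ on the segment $[0,p]$, and $V=\tau$ on the rest of $\Ob$. Then $V$ is continuous and $0\le V\le\tau$. Given $x$ with $V(x)>0$, let $v=\ell$ if $x\in G$, and $v=\tau$ otherwise. Since $\ell\le\tau$, the smooth function $v$ touches $V$ from below at $x$. By \eqref{weak}, the convexity of the spheres and compactness, for each $c>0$ there is a constant $C$ such that
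\begin{equation}\label{lower}
\nabla^2v(X,X)\ge-C\,|Xv|\,\|X\|\quad\text{at }x,\text{ whenever }V(x)\ge c .
\end{equation}

By Lemmas \ref{dual} and \ref{join}(b), it suffices to show that every compact $E\subset\Ob$ with $E\not\subset\{p\}$ has a peak other than $p$. If $E\subset[0,p]$, its point nearest to the centre is one, by \eqref{corner}. Otherwise $\max_EV=2c>0$. The spheres are strictly convex, so for large $\lambda$ the function $\phi=e^{\lambda\tau}$ satisfies
\[
\nabla^2\phi(X,X)=\lambda\phi\,\big[\nabla^2\tau(X,X)+\lambda(X\tau)^2\big]>C\,|X\phi|\,\|X\|\qquad(\tau\ge c,\ X\ne0).
\]
For small $\varepsilon>0$, the maximum of $V+\varepsilon\phi$ over $E$ is attained at a point $x$ with $V(x)\ge c$. In particular $x\ne p$. The restriction of $u=v+\varepsilon\phi$ to $E$ has a local maximum at $x$. If $X\ne0$ and $Xu=0$, then $Xv=-\varepsilon X\phi$, and \eqref{lower} gives
\[
\nabla^2u(X,X)\ge\varepsilon\big[\nabla^2\phi(X,X)-C|X\phi|\,\|X\|\big]>0 .
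\]
So $x$ is a peak. This proves (ii). The last assertion of the theorem is Example \ref{ex4}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
The inequality $ra'\le a$ gives $f'>0$ and $m=2a/(2a-ra')\le2$. Hence $\theta<\pi-2\beta$ by \eqref{theta}, and $\psi\le\arctan(2\tan\beta)\le2\beta$. So $\Theta<\pi$. Sharpness is shown in Example \ref{ex3}.
\end{proof}

\subsection{The case of positive curvature}

\begin{proof}[Proof of Theorem \ref{th4}]
Write $|xy|$ for the $g$-distance, and $B_r$, $S_r$ for the closed metric ball and the metric sphere about $o$. Let $\tilde\angle xoy$ be the angle at $o$ of the Euclidean triangle with the same side lengths as $xoy$. We use two forms of Toponogov's theorem for nonnegative curvature. The angle between minimizing geodesics from $o$ to $x$ and to $y$ is at least $\tilde\angle xoy$. Also, $\tilde\angle xoy$ does not increase as $x$ and $y$ move outwards along such geodesics.

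\medskip\noindent\emph{Case 1: $D(r)<\sqrt2\,r$ for some $r$.}
Define $\alpha<\pi/2$ by $\cos\alpha=1-D(r)^2/(2r^2)$. Since $S_r$ separates $\R^n$, we have $\alpha>0$. Put $R=r/\cos\alpha>r$, and let $d$ be strictly convex on $B_{r+R}$.

The maximum of $d$ over $B_r$ is attained at some $x\in S_r$. Let $\sigma:[0,r]\to B_r$ be a minimizing geodesic from $o$ to $x$. Convexity gives $(d\circ\sigma)'(r)>0$. Every vector $X$ at $x$ with $\langle X,\dot\sigma(r)\rangle<0$ points into $B_r$, so $Xd\le0$. Therefore $\nabla d(x)$ is a positive multiple of $\dot\sigma(r)$.

Let $y\in S_R$. By monotonicity $\tilde\angle xoy\le\alpha$, whence
\[
|xy|^2\le r^2+R^2-2rR\cos\alpha=R^2-r^2 .
\]
So $\tilde\angle oxy\ge\pi/2$. A minimizing geodesic from $x$ to $y$ lies in $B_{r+R}$ and makes an angle at least $\pi/2$ with $-\dot\sigma(r)$. Thus the initial derivative of $d$ along it is nonnegative, and $d(y)>d(x)\ge d(o)$. Consequently the minimum of $d$ over $B_R$ is attained at an interior point.

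\medskip\noindent\emph{Case 2: $D(r)\ge\sqrt2\,r$ for all $r$.}
Join $o$ by minimizing geodesics to two points of $S_k$ at distance $D(k)$, and let $k\to\infty$ along a subsequence. By monotonicity we obtain rays $\sigma_1,\sigma_2$ with $|\sigma_1(s)\sigma_2(t)|^2\ge s^2+t^2$. The Busemann function $b(x)=\lim_{s\to\infty}(s-|x\sigma_1(s)|)$ therefore satisfies $b\le0$ on $\sigma_2$.

We recall from \cite{GW,Wu} why $u=e^b$ is strictly convex in the sense of support functions. Let $\sigma$ be a ray from $x$ asymptotic to $\sigma_1$. The function $b_t(y)=b(x)+t-|y\sigma(t)|$ is smooth near $x$ and touches $b$ from below there. Let $\kappa>0$ be a lower bound for the curvature within distance $1$ of $x$. For $t\ge2$ and $X\perp\dot\sigma(0)$, the second variation formula gives $\nabla^2b_t(X,X)\ge(\kappa/4-1/t)\|X\|^2$. Hence, for large $t$, $e^{b_t}$ has a positive definite Hessian at $x$, with a lower bound that is locally uniform in $x$. By the smoothing theorem of Greene and Wu \cite{GW}, a continuous function with such support functions is, on each compact set, a uniform limit of smooth strictly convex functions.

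The function $u$ has no minimum. If it had one, strict convexity would force $u\to\infty$ at infinity, whereas $u\le1$ on $\sigma_2$. So, given a bounded $\Omega$, there is a point $q$ with $u(q)<\min_{\Ob}u$. Take a ball containing all minimizing geodesics from $\Ob$ to $q$. On it, approximate $u$ by a smooth strictly convex $d$ with $d(q)<\min_{\Ob}d$. A critical point $x\in\Ob$ of $d$ would satisfy $d(x)<d(q)$. Hence there is none.
\end{proof}

\section{Examples and Comments}

We first compare our results with earlier ones.

Yao \cite{Yao} obtains weights from bounds on the sectional curvature, and Liu \cite{Liu} from monotonicity of the coefficients. These conditions are only sufficient. For \eqref{con1} alone, Betelu, Gulliver and Littman \cite{BGL} used curvature flow to show that a smooth compact surface with strictly convex boundary carries a strictly convex function if and only if it has no closed geodesic; see also \cite[Lemma 2.2]{PSUZ}. Their theorem does not say where the minimum can be put. Theorem \ref{th1} determines all its possible positions. The same proof, run without the point $p$, extends their theorem to $C^1$ coefficients on planar domains. In higher dimensions, even simple manifolds need not carry a strictly convex function \cite{Amar,Lam}. Example \ref{ex4} below shows a different failure, in which \eqref{con1} is solvable and only \eqref{con2} is obstructed.

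Several of our tools are known. Points without geodesic loops are the simple points of Gromoll and Meyer \cite{GM}. The relation between totally convex sets and sublevel sets of convex functions is studied in \cite{AB,Ban}. Lemma \ref{dual} is a version, with a marked point, of the duality behind the cores of Harvey and Lawson \cite{HL}. The thresholds in Theorems \ref{th2} and \ref{th4} have a precedent in Shiohama's work \cite{Sh}, where total curvature $\pi$ governs whether the Busemann functions of a complete surface are exhaustions. Case 2 of Theorem \ref{th4} is assembled from classical facts about Busemann functions. The main point of that theorem is Case 1, which applies to all convex functions on a fixed bounded ball.

\begin{example}\label{ex2}
We complete Example \ref{ex1}. For $a=1+r^2$ we have $m=1/(1-\tau^2)$. Differentiating at fixed $L$, with $q=\tan\beta$, gives
\[
\partial_\tau\Theta=\frac{q\,(\tau m'+m-m^3)}{\tau(1+m^2q^2)}=-\frac{q\,m(m-1)^2}{\tau(1+m^2q^2)}\le0 .
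\]
So $\Theta$ is largest at the turning point, and the two criteria of Theorem \ref{th3} coincide. In every dimension, Condition \ref{con} holds if and only if
\[
\max_{0<c\le R}\int_c^R\frac{c\sqrt{1+s^2}}{s\sqrt{s^2-c^2}}\,ds<\pi .
\]
The left side is continuous and strictly increasing in $R$. It is less than $\frac\pi2\sqrt{1+R^2}$. For $R=5$, the choice $c=3$ shows that it exceeds $3\log3>\pi$. Hence the condition holds exactly for $R<R_*$, where $\sqrt3<R_*<5$. In particular, the disc in \cite[Example 1.1]{Liu} satisfies all of Condition \ref{con}.
\end{example}

\begin{example}\label{ex3}
Let $a=(1+r^2)^\sigma$ with $1/2<\sigma<1$. Then $f\to\infty$, and $m$ increases to $1/(1-\sigma)>2$. By \eqref{theta}, $\theta_L\ge m(L)\arccos(L/\tau_0)$. This exceeds $\pi$ if we take first $L$ and then $R$ large. So Condition \ref{con} fails on large balls in every dimension. On the other hand $ra'<2\sigma a$, and for $n=2$ the curvature is positive with integral less than $2\pi\sigma$. Letting $\sigma\downarrow1/2$ proves the sharpness of Theorem \ref{th2} and of Corollary \ref{cor2}.
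\end{example}

\begin{example}\label{ex4}
Any smooth $m>0$ that equals $1$ near $0$ comes from a smooth coefficient, through $dr/r=m\,d\tau/\tau$ and $a=r^2/\tau^2$. Take $\tau_0=4$. Start from such an $m$ with $1\le m\le3/2$, and $m=3/2$ on $[1,4]$. Then $\theta_L\le3\pi/4$ for all $L$, and at $\tau=L=1$ we have $\theta=\frac32\arccos\frac14>\frac\pi2$. Fix $L_0<1$ such that $\theta>\pi/2$ at $(\tau,L)=(1,L_0)$.

Now add to $m$ a nonnegative bump that has maximum $M$ at $\tau=1$ and is supported in an interval of length $\eta<1/2$. For large $M$, the angle $\psi$ at $(1,L_0)$ is so close to $\pi/2$ that $\Theta>\pi$, whatever $\eta$ is. By \eqref{theta}, each $\theta_L$ increases by at most $CM\sqrt\eta$, with $C$ an absolute constant. So $\theta_L<\pi$ for all $L$ once $\eta$ is small.

For this coefficient, Condition \ref{con} holds on the disc and fails on the ball in every dimension $n\ge3$. Yet the ball carries a strictly convex function, and it has no geodesic loops because $2\theta_L<2\pi$. Thus Theorem \ref{th1} does not extend to any dimension $n\ge3$.
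\end{example}

\begin{remark}
Our negative results concern Condition \ref{con}, and do not assert that \eqref{wave} fails to be controllable. Observability can also be derived from a weight with a critical point, by combining it with a shifted weight; see \cite[Theorem 2.2]{FL}. We have not obtained a necessary and sufficient condition for nonconvex planar domains, or for general coefficients when $n\ge3$.
\end{remark}

\end{document}
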